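# Corruption Thresholds of Incoherent Tensor RPCA for Every Unitary Transform and Multi-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much adversarial corruption tensor robust principal component analysis (RPCA) can correct under the transformed t-SVD. The unitary transform and the multi-rank are arbitrary but known. Each transformed frontal slice obeys a known incoherence bound, and each horizontal and lateral slice contains at most $d$ outliers. The answer is a formula $d_\eta$ built from the uncertainty principle of the transform. Noiseless recovery is possible for $d\le c\,d_0$ and impossible for $d\ge 2d_0$, where $c$ is an absolute constant.

For noisy data we give a linearly convergent alternating projection method whose guarantee involves no condition number. If any estimator, however slow, amplifies worst-case noise by at most $A\ge1$ at corruption level $d$, then our method amplifies it by at most $300A$ at level $cA^{-6}d$.

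For the DFT and DCT with descending multi-rank, we reach the order of the noiseless threshold in polynomial time in exact arithmetic. If half of the transformed slices vanish, the correctable fraction has order $1/(\mu r)$ for incoherence $\mu$ and tubal rank $r$, whatever the tube length. We also prove that noise amplification grows exponentially beyond the stable threshold for these two transforms.

## 1. Introduction

Tensor RPCA separates a data tensor into a low-rank part and sparse gross errors. In the transformed t-SVD model (Kilmer & Martin, 2011; Kernfeld et al., 2015), a unitary matrix $\Phi$ is applied to every tube of an $n\times n\times q$ tensor, and the resulting frontal slices have ranks $r_1,\dots,r_q$. This vector is the multi-rank. We write $r$ for its maximum and $s_r$ for its sum.

Qiu et al. (2022) argued that algorithms should use the whole multi-rank, because low and high frequencies carry different amounts of signal. Their experiments, with descending multi-ranks that end in many zeros, support this. They remark, however, that their recovery theorems do not show the benefit. They also leave open the treatment of noise and the dependence of their thresholds on unknown quantities.

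This raises a basic question. Given the transform and the multi-rank, what fraction $\alpha$ of corrupted entries can be corrected? We answer it for worst-case outliers and tensors whose transformed slices are each incoherent. The answer is not a function of $s_r$. It depends on which frequencies carry the rank, and on whether recovery must be stable under noise (Table 1).

*Table 1. Orders of the correctable fraction for slice-wise incoherence $\mu$. The quantities $d_\eta$ are defined in (1).*

| transform and multi-rank | stable: $d_{1/2}/nq$ | noiseless: $d_0/nq$ |
|---|---|---|
| any $\Phi$, all $r_k=r$ | $1/(\mu rq)$ | $1/(\mu rq)$ |
| DFT or DCT, descending | $1/(\mu\max_k kr_k)$ | $\min_k (q-k+1)/(q\mu r_k)$ |
| DFT, supported on a Sidon set | $1/(\mu r)$ | $1/(\mu r)$ |
| random orthogonal $\Phi$, at least half of the $r_k$ zero (with high probability) | $1/(\mu r)$ | $1/(\mu r)$ |

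Within this model, our contributions are as follows.

- For every transform and multi-rank, we find the noiseless threshold up to an absolute constant and prove a lower bound on noise amplification.
- We propose DAPT, an alternating projection method that thresholds in both the original and the transformed domain. For each fixed bound on noise amplification, it matches every estimator up to constant factors in corruption level and error.
- For the DFT and DCT with descending multi-rank, a second method, SDAPT, reaches the order of the noiseless threshold in polynomial time in exact arithmetic. In this range, the logarithm of the best noise amplification is $\alpha\mu s_r$ up to logarithmic factors and terms.
- For the DFT and DCT with descending multi-rank, DAPT reaches the order of the stable threshold when given only the corruption level.

**Notations.** Tensors lie in $\mathbb C^{n\times n\times q}$, and $[q]=\{1,\dots,q\}$. The norm $\|\cdot\|$ is always Euclidean or Frobenius. For an index set $\Omega$, $X_\Omega$ equals $X$ on $\Omega$ and zero elsewhere. The *lines* of a matrix are its rows and columns. The lines of a tensor are its horizontal and lateral slices. An index set is *$a$-sparse* if each line contains at most $a$ of its elements, and an array is $a$-sparse if its support is. The letters $c,C$ and all implied constants are absolute. We have not optimized the numerical constants.

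## 2. Preliminaries

Let $\hat{\mathcal X}=\Phi[\mathcal X]$ be obtained by multiplying each tube $\mathcal X(i,j,:)$ by $\Phi$, and let $\hat X_k$ be its $k$-th frontal slice.

The *leverage* $\operatorname{lev}(M)$ of a matrix is the largest diagonal entry of the orthogonal projectors onto the ranges of $M$ and $M^H$. Taking traces gives $\operatorname{rank}M\le n\operatorname{lev}(M)$.

**Definition 2.1 (profile).** A profile is a list $(r_k,\rho_k)_{k\in[q]}$, not all zero, such that for each $k$ either $r_k=\rho_k=0$ or $1\le r_k\le n\rho_k\le n$. The *standard profile* with incoherence $\mu\in[1,n/r]$ has $\rho_k=\mu r_k/n$.

**Definition 2.2 (width and threshold).** For nonempty $K\subseteq[q]$ and $0\le\eta<1$, let
$$w_\eta(K)=\min\{|\operatorname{supp}f| : 0\ne f\in\mathbb C^q,\ \|(\Phi f)_{K^c}\|\le\eta\|f\|\}.$$
With $K_k=\{l:\rho_l\ge\rho_k\}$, let
$$d_\eta=\min_{k:\rho_k>0}\frac{w_\eta(K_k)}{\rho_k}.\tag{1}$$

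The width $w_\eta(K)$ is the number of outliers needed to imitate a tube with spectrum in $K$, up to relative error $\eta$. It lies between $1$ and $q$, and does not increase when $K$ or $\eta$ grows.

We index time by $0\le u<q$. The DFT has rows $q^{-1/2}e^{-2\pi\mathrm i lu/q}$, ordered by $l=0,1,-1,2,-2,\dots$. The DCT is the orthogonal DCT-II, whose $k$-th row is proportional to $\cos((k-1)\pi(2u+1)/2q)$. Both satisfy $|\Phi_{ku}|^2\le2/q$.

## 3. Related Work

For matrices, the adversarial tolerance $\alpha\asymp1/(\mu r)$ is attained by convex optimization (Hsu et al., 2011) and by alternating projections (Netrapalli et al., 2014). For the t-SVD, Lu et al. (2019) and Lu (2021) analyze convex programs with randomly located outliers. Shen et al. (2020) give deterministic sufficient conditions for the convex program. Cai et al. (2026) study outliers confined to few tubes, whose sparsity survives the transform.

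Nonconvex guarantees use an incoherence condition averaged over the transformed slices. Let $\mu'$ be the parameter of Qiu et al. (2022), and let $\kappa$ be the condition number. Their method APT requires $\alpha\lesssim1/(\mu's_r\kappa\sqrt q)$. The scaled gradient method of Wu (2025) requires at least $\alpha\lesssim1/(\mu's_r^{1.5}\kappa)$; see also Feng et al. (2025). These conditions are only sufficient, and they do not change when the $r_k$ are permuted.

Our threshold combines two older ideas. The width is an uncertainty quantity in the sense of Donoho & Stark (1989). The number $d_0$ is the analogue of the designed distance of a generalized concatenated code (Blokh & Zyablov, 1974; Zinoviev, 1976). Band-limited tubes act as inner codes, and incoherent matrices act as outer codes.

## 4. Tensor RPCA up to the Threshold

We observe $\mathcal D=\mathcal L^*+\mathcal S^*+\mathcal N$, where $\mathcal L^*$ has low multi-rank, $\mathcal S^*$ is $d$-sparse, and $\mathcal N$ is dense noise. Section 4.1 treats stable recovery. Section 4.2 goes on to the noiseless threshold.

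### 4.1. Alternating Projection in Two Domains

The low-rank step truncates each row of the left singular factor at its own rank.

**Algorithm 1** Trim$(Y,r,\rho)$

1. Find $M$ of rank at most $r$ with $\|Y-M\|\le2\min_{\operatorname{rank}M'\le r}\|Y-M'\|$.
2. Compute a compact SVD $M=W\Sigma Q^H$, with descending singular values.
3. In each row of $W$, keep the longest initial segment of squared norm at most $4\rho$ and set the rest to zero. Call the result $X$.
4. Return $X\Sigma Q^H$ (zero if $M=0$).

The resulting error is spread out, however large it is and however ill-conditioned the target is.

**Proposition 4.1.** *Let $\operatorname{rank}L\le r$, $\operatorname{lev}(L)\le\rho$ and $\Delta=\mathrm{Trim}(Y,r,\rho)-L$. Then for every $a$-sparse set $\Gamma$,*
$$\|\Delta\|\le9\|Y-L\|,\qquad\|\Delta_\Gamma\|\le15\sqrt{a\rho}\,\|Y-L\|.$$

Outliers behave in the opposite way. Their transform may be dense, but part of its energy lies on a sparse pattern.

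**Proposition 4.2.** *Let $\mathcal H$ be $a$-sparse. There is an index set $\Gamma$ with $\|\hat{\mathcal H}_\Gamma\|\ge\eta\|\mathcal H\|$ whose $k$-th frontal slice is $a/(d_\eta\rho_k)$-sparse whenever $\rho_k>0$.*

We search for such patterns greedily. Scan the entries of an array $Z$ by decreasing modulus. Keep an entry if both of its lines contain fewer than $b$ entries kept so far. Let $G_b(Z)$ be the kept set, and let $T_b(Z)=Z_{G_b(Z)}$.

**Algorithm 2** DAPT: Dual-Domain Alternating Projection for Tensor RPCA

*Input:* $\mathcal D$, a profile, $d$, and $\eta\in(0,1)$.

1. Set $b=\lceil2048\,d/\eta^4\rceil$ and $\lambda=(\eta/120)^2$. Set $b_k=\lfloor\lambda/\rho_k\rfloor$ if $\rho_k>0$, and $b_k=n$ otherwise.
2. Set $\mathcal S_0=T_b(\mathcal D)$.
3. For $t=0,1,2,\dots$:
   - Put $\mathcal Y=\mathcal D-\mathcal S_t$.
   - Define $\mathcal L_t$ by $\hat L_{t,k}=\mathrm{Trim}(\hat Y_k,r_k,\rho_k)$.
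   - Define $\mathcal C_t$ by $\hat C_{t,k}=T_{b_k}(\hat Y_k-\hat L_{t,k})$.
   - Put $\mathcal S_{t+1}=T_b(\mathcal S_t+\mathcal C_t)$.

Step 1 of Trim can use a truncated SVD. It can also use Frequent Directions, which achieves the factor $\sqrt2$ deterministically in $O(n^2r)$ operations (Ghashami et al., 2016, Theorems 1.2 and 1.5; the proof is the same over $\mathbb C$). An iteration then costs two tube-wise transforms and $O(n^2s_r+n^2q\log(2nq))$ further operations.

### 4.2. Successive Decoding

A *tube decoder for $(K,s)$ with gain $A$* receives $y=f+e+\zeta$, where $\operatorname{supp}\Phi f\subseteq K$ and $|\operatorname{supp}e|\le s$. It returns $f'$ with $\|f'-f\|\le A\|\zeta\|$. Appendix A.4 constructs two such decoders.

For $0\le\ell\le J=\lfloor\log_2n\rfloor$, put
$$B_\ell=\{k:2^{-\ell-1}<\rho_k\le2^{-\ell}\},\quad K^{(\ell)}=\{k:\rho_k>2^{-\ell-1}\},\quad s_\ell=\lfloor2^{31-\ell}d\rfloor.$$
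We recover the slices of smallest leverage first. Subtracting them narrows the band that remains.

**Algorithm 3** SDAPT: Successive DAPT

1. Set $\tilde{\mathcal L}=0$.
2. For $\ell=J,J-1,\dots,0$ with $B_\ell\neq\emptyset$:
   - Apply a decoder for $(K^{(\ell)},s_\ell)$ to each tube of $\mathcal D-\tilde{\mathcal L}$, obtaining $\mathcal Y$.
   - For each $k\in B_\ell$, run DAPT on the matrix $\hat Y_k$, with $q=1$, profile $(r_k,\rho_k)$, $\eta=1/2$ and corruption level $\lfloor2^{\ell-31}\rfloor$. Store its $T$-th low-rank iterate as the $k$-th transformed slice of $\tilde{\mathcal L}$.
3. Return $\tilde{\mathcal L}$.

## 5. Theoretical Guarantees

Fix a unitary $\Phi$, a profile, and an integer $d\ge0$. Put $\alpha=d/(nq)$.

**Assumption 5.1.** For every $k$, $\operatorname{rank}\hat L^*_k\le r_k$ and $\operatorname{lev}(\hat L^*_k)\le\rho_k$.

**Assumption 5.2.** The tensor $\mathcal S^*$ is $d$-sparse.

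An estimator $\mathcal D\mapsto\tilde{\mathcal L}$ has *amplification $A$ at level $d$* if
$$\|\tilde{\mathcal L}-\mathcal L^*\|\le A\|\mathcal N\|$$
for all $\mathcal L^*,\mathcal S^*$ satisfying these assumptions and all $\mathcal N$. Let $A^*(d)$ be the infimum of such $A$ over all estimators. If it is finite, noiseless recovery is exact.

**Theorem 5.3 (lower bound).** *Let $d\ge2d_\eta$. If $0<\eta<1$, then $A^*(d)\ge\sqrt{1-\eta^2}/\eta$. If $\eta=0$, then two different admissible pairs $(\mathcal L^*,\mathcal S^*)$ have the same sum.*

**Theorem 5.4 (recovery by DAPT).** *Under Assumptions 5.1 and 5.2, let $0<\eta<1$ and $d\le2^{-25}\eta^6d_\eta$. Then for every $\mathcal N$ and every $t\ge0$,*
$$\max\{\|\mathcal L_t-\mathcal L^*\|,\ \|\mathcal S_t-\mathcal S^*\|\}\le10e^{-\eta^2t/32}\|\mathcal L^*\|+\frac{150}{\eta}\|\mathcal N\|.\tag{2}$$

Together, these theorems compare DAPT with every estimator.

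**Corollary 5.5 (optimality).** *Suppose some estimator has amplification $A\ge1$ at level $d$. At every level $d'\le2^{-32}A^{-6}d$, DAPT with $\eta=1/(2A)$ satisfies (2), with noise term $300A\|\mathcal N\|$.*

The next theorem removes the factor $\eta^6$, at the price of a larger bound on the amplification.

**Theorem 5.6 (recovery by SDAPT).**

*(a) For every $\Phi$ and every profile, if $0<\eta<1$ and $d\le2^{-33}d_\eta$, then $A^*(d)\le(1201/\eta)^{1+\log_2n}$. Moreover, $A^*(d)<\infty$ whenever $d\le2^{-33}d_0$.*

*(b) Let $\Phi$ be the DFT or DCT with $q\ge2$, let $\rho_1\ge\dots\ge\rho_q$, and let $d\le2^{-37}d_0$. Under Assumptions 5.1 and 5.2, for every $\epsilon\in(0,1)$, SDAPT achieves*
$$\|\tilde{\mathcal L}-\mathcal L^*\|\le\epsilon\|\mathcal L^*\|+A\|\mathcal N\|,\qquad\log A\le C\Big(\log(2n)+\frac dq\sum_k\rho_k\Big)\log q.$$
*It uses $\mathrm{poly}(n,q,\log(1/\epsilon))$ exact arithmetic operations and SVDs.*

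The estimator in (a) may take time exponential in $q$.

**Comparison with APT.** The incoherence assumption of Qiu et al. implies $\operatorname{lev}(\hat L_k^*)\le\mu's_r/(nq)$ for all $k$. Since $w_\eta\ge1$, Theorem 5.4 applies to their tensors whenever $\alpha\le2^{-31}/(\mu's_r)$. This removes the factor $\kappa\sqrt q$ and allows noise. Our optimality claims concern the slice-wise class of Assumption 5.1.

**Earlier techniques.** Trim is related to the trimming of Cai et al. (2019) and the scaled projection of Tong et al. (2021). Thresholding by rows and columns appears in Yi et al. (2016), enlarged sparsity budgets in Jain et al. (2014), and approximate head and tail projections in Hegde et al. (2015). SDAPT adapts the multistage decoder of generalized concatenated codes, in which errors can multiply from stage to stage. Propositions 4.1 and 4.2 let DAPT treat all stages in a single contraction.

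## 6. Examples

We now evaluate (1), starting with the transforms and multi-ranks used by Qiu et al.

**Corollary 6.1 (descending multi-rank).** *Let $\Phi$ be the DFT or DCT with $q\ge2$. Take a standard profile with $r_1\ge\dots\ge r_q$, and put*
$$\bar s=\max_kkr_k,\qquad\alpha_0=\min_{k:r_k>0}\frac{q-k+1}{q\mu r_k}.$$

1. *If $\alpha\mu\bar s\le2^{-33}$, then DAPT satisfies (2) with $\eta=1/2$.*
2. *If $\alpha\mu\bar s\ge24$, then $A^*(d)\ge2^{\alpha\mu\bar s/30}$.*
3. *If $\alpha\le2^{-37}\alpha_0$, then Theorem 5.6(b) holds with $\log A\le C(\log(2n)+\alpha\mu s_r)\log q$.*
4. *If $\alpha\ge2\alpha_0$, then no estimator recovers all admissible tensors from noiseless data.*

Since $\bar s\le s_r\le(1+\log q)\bar s$, items 2 and 3 identify the exponent of $A^*$ up to logarithms.

For instance, take rank $r$ on every slice. The noiseless tolerance has order $1/(\mu rq)$. Setting the upper half of the slices to zero raises it to order $1/(\mu r)$. The stable tolerance stays at order $1/(\mu rq)$. Other transforms, or other frequency sets, make the larger tolerance stable.

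**Corollary 6.2 (stable tolerance independent of $q$).** *For a standard profile, the inequalities*
$$\frac{c}{\mu r}\le\frac{d_{1/2}}{nq}\le\frac{d_0}{nq}\le\frac1{\mu r}$$
*hold in each of the following cases.*

1. *$\Phi$ is the DFT and the frequencies with $r_k>0$ form a Sidon set. This means that $l_1+l_2\equiv l_3+l_4\pmod q$ forces $\{l_1,l_2\}=\{l_3,l_4\}$.*
2. *The profile is fixed, at least $q/2$ of the $r_k$ vanish, and $\Phi$ is a Haar orthogonal matrix. Here the inequalities hold with probability at least $1-2e^{-cq}$.*

Finally, the profile need not be known if the leverages decay along a known order of the frequencies.

**Corollary 6.3 (one tuning parameter).** *Let $|\Phi_{ku}|^2\le2/q$ for all $k,u$, and let $d\ge1$. There is a parameter choice for DAPT, depending only on $n,q,d$, for which (2) holds with $\eta=1/2$ whenever $\mathcal S^*$ is $d$-sparse and*
$$\operatorname{lev}(\hat L_k^*)\le2^{-33}q/(dk)\quad\text{for all }k.$$
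*This includes every instance in item 1 of Corollary 6.1.*

## 7. Conclusion

Under slice-wise incoherence, formula (1) describes what the transform and the multi-rank contribute to robustness. It fixes the noiseless threshold up to a constant, and a fast nonconvex method reaches the order of the stable threshold. Higher-order t-SVD models with unitary transforms are included by taking $\Phi$ to be a Kronecker product.

Our constants are far from practical, and we report no numerical experiments. We do not know whether the noiseless threshold can be reached in polynomial time for every transform.

## References

Arora, S. and Khot, S. Fitting algebraic curves to noisy data. *J. Comput. Syst. Sci.*, 2003.

Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.

Blokh, E. L. and Zyablov, V. V. Coding of generalized concatenated codes. *Probl. Inf. Transm.*, 1974.

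Cai, H., Cai, J.-F., and Wei, K. Accelerated alternating projections for robust principal component analysis. *JMLR*, 2019.

Cai, H., Huang, L., Qin, J., and Wu, C. Robust low-tubal-rank tensor completion under cross-concentrated sampling. arXiv:2608.03928, 2026.

Dasgupta, S. and Gupta, A. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 2003.

Donoho, D. L. and Stark, P. B. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 1989.

Feng, L., Zhu, C., Liu, Y., Ravishankar, S., and Huang, L. Learnable scaled gradient descent for guaranteed robust tensor PCA. arXiv:2501.04565, 2025.

Ghashami, M., Liberty, E., Phillips, J. M., and Woodruff, D. P. Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016; arXiv:1501.01711.

Hegde, C., Indyk, P., and Schmidt, L. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2015.

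Hsu, D., Kakade, S. M., and Zhang, T. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory*, 2011.

Jain, P., Tewari, A., and Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.

Kernfeld, E., Kilmer, M., and Aeron, S. Tensor–tensor products with invertible linear transforms. *Linear Algebra Appl.*, 2015.

Kilmer, M. E. and Martin, C. D. Factorization strategies for third-order tensors. *Linear Algebra Appl.*, 2011.

Kuipers, L. and Niederreiter, H. *Uniform Distribution of Sequences*. Wiley, 1974.

Lu, C. Transforms based tensor robust PCA: Corrupted low-rank tensors recovery via convex optimization. *ICCV*, 2021.

Lu, C., Feng, J., Chen, Y., Liu, W., Lin, Z., and Yan, S. Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE TPAMI*, 2019.

Moitra, A. Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*, 2015.

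Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A., and Jain, P. Non-convex robust PCA. *NIPS*, 2014.

Qiu, H., Wang, Y., Tang, S., Meng, D., and Yao, Q. Fast and provable nonconvex tensor RPCA. *ICML*, 2022.

Shen, B., Zhang, Y., and Kong, Z. Robust tensor principal component analysis: Exact recovery via deterministic model. arXiv:2008.02211, 2020.

Tong, T., Ma, C., and Chi, Y. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*, 2021.

Welch, L. R. and Berlekamp, E. R. Error correction for algebraic block codes. US Patent 4,633,470, 1986.

Wu, T. Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent. arXiv:2501.01696, 2025.

Yi, X., Park, D., Chen, Y., and Caramanis, C. Fast algorithms for robust PCA via gradient descent. *NIPS*, 2016.

Zinoviev, V. A. Generalized cascade codes. *Probl. Inf. Transm.*, 1976.

## A. Proofs

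Section A.1 proves the three estimates behind DAPT. Sections A.2 and A.3 prove the lower bound and the convergence theorem. Sections A.4 and A.5 treat SDAPT, and Section A.6 treats the examples. We drop the stars from $\mathcal L^*$ and $\mathcal S^*$.

### A.1. Basic Lemmas

**Lemma A.1 (greedy selection).** *Let $b\ge1$ and $G=G_b(Z)$. Let $\Omega$ be $a$-sparse with $a\le b$. Then:*

*(i) $\|Z_\Omega\|\le\sqrt2\,\|Z_G\|$.*

*(ii) $\|T_b(Z)-S\|\le(1+\sqrt{2a/b})\|Z-S\|$ for every $S$ supported on $\Omega$.*

*Proof.* Assign each entry of $\Omega\setminus G$ to one line that was full when the entry was scanned. Suppose a line receives $x\ge1$ entries, so $x\le a$. Its $b$ kept entries are at least as large in modulus as each assigned entry. At most $a-x$ of them lie in $\Omega$, so at least $b-a+x$ lie in $G\setminus\Omega$. We have $x/(b-a+x)\le a/b$, and each entry lies in two lines. Hence
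$$\|Z_{\Omega\setminus G}\|^2\le\frac{2a}{b}\|Z_{G\setminus\Omega}\|^2.$$
Adding $\|Z_{\Omega\cap G}\|^2$ gives (i). For (ii), use $Z_G-S=(Z-S)_{G\cup\Omega}-Z_{\Omega\setminus G}$ and $Z_{G\setminus\Omega}=(Z-S)_{G\setminus\Omega}$. ∎

**Proof of Proposition 4.1.** Put $\delta=\|M-L\|\le3\|Y-L\|$. Let $P$ and $P'$ project onto the ranges of $L$ and $L^H$, so that $PL=L=LP'$.

Let $y$, $y^\circ$ and $x$ be the $i$-th rows of $W$, $PW$ and $X$. Then $\|y^\circ\|\le\sqrt\rho$. Suppose $x\neq y$, and let $p$ be the first deleted coordinate. Then $\|y_{\le p}\|>2\sqrt\rho$, so
$$\|(y-y^\circ)\Sigma\|\ge\sigma_p\|(y-y^\circ)_{\le p}\|\ge\sigma_p\sqrt\rho.$$
It follows that
$$\|(y-x)\Sigma\|=\|y_{\ge p}\Sigma\|\le\|(y-y^\circ)\Sigma\|+\sigma_p\sqrt\rho\le2\|(y-y^\circ)\Sigma\|.$$
The final bound also holds when $x=y$. Summing squares over the rows gives
$$\|M-X\Sigma Q^H\|\le2\|(I-P)M\|=2\|(I-P)(M-L)\|\le2\delta.$$
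Thus $\|\Delta\|\le3\delta$, which is the first claim.

Since $X\Sigma Q^H=XW^HM$ and $L(I-P')=0$, we can write
$$\Delta=\Delta P'+XB,\qquad B=W^H(M-L)(I-P'),\qquad\|B\|\le\delta.$$
The columns of $P'$ have norm at most $\sqrt\rho$, and the rows of $X$ have norm at most $2\sqrt\rho$. Therefore
$$|\Delta_{ij}|\le\sqrt\rho\,\|\Delta(i,:)\|+2\sqrt\rho\,\|B(:,j)\|.$$
Taking the Euclidean norm over $\Gamma$ gives $\|\Delta_\Gamma\|\le\sqrt{a\rho}\,(3\delta+2\delta)$, which is the second claim. ∎

**Proof of Proposition 4.2.** Let $s_{ij}$ count the nonzeros of $\mathcal H(i,j,:)$, and set
$$\Gamma=\{(i,j,k):s_{ij}\ge d_\eta\rho_k\}.$$
The row and column sums of $(s_{ij})$ are at most $a$. This gives the sparsity claim.

Fix a nonzero tube $f=\mathcal H(i,j,:)$ and let $K=\{k:(i,j,k)\notin\Gamma\}$. If $K$ is empty, all the energy of $\Phi f$ lies in $\Gamma$. Otherwise $K=K_k$, where $k$ minimizes $\rho_k$ over $K$. Then $s_{ij}<d_\eta\rho_k\le w_\eta(K)$, so $\|(\Phi f)_{K^c}\|>\eta\|f\|$. Summing squares over the tubes completes the proof. ∎

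### A.2. Proof of Theorem 5.3

Let $k$ attain the minimum in (1), and let $f$ attain $w_\eta(K_k)$. Put $g=\Phi^H(\Phi f)_{K_k}$. Choose $I\subseteq[n]$ with $|I|=\lceil1/\rho_k\rceil\le2/\rho_k$. Let $\mathcal F$ and $\mathcal G$ have tubes $f$ and $g$, respectively, on $I\times I$, and zero tubes elsewhere.

The tensor $\mathcal F$ is $2d_\eta$-sparse. The transformed slices of $\mathcal G$ vanish outside $K_k$. For $l\in K_k$, they have rank at most one and leverage at most $1/|I|\le\rho_l$. So $\mathcal G$ satisfies Assumption 5.1.

The observation $\mathcal D=\mathcal F$ therefore has two admissible descriptions:
$$(\mathcal L,\mathcal S,\mathcal N)=(0,\mathcal F,0)\qquad\text{and}\qquad(\mathcal G,0,\mathcal F-\mathcal G).$$
If $\eta=0$, both are noiseless, which proves the second claim.

If $\eta>0$, the first description forces an estimator with amplification $A$ to return zero. The second then gives
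$$\sqrt{1-\eta^2}\,\|\mathcal F\|\le\|\mathcal G\|\le A\|\mathcal F-\mathcal G\|\le A\eta\|\mathcal F\|.\qquad∎$$

*Remark.* For standard profiles with $\mu\ge3$, the bound also holds for well-conditioned tensors of multi-rank exactly $(r_l)$. Here $|I^c|\ge n/3\ge r_l$. Let $U_l$ be spanned by $r_l$ Fourier vectors on $I^c$, with one replaced by $\mathbf 1_I$ when $l\in K_k$. Its projector has leverage at most $\rho_l$. In both descriptions, add a large multiple of this projector to $\hat L_l$.

### A.3. Proofs of Theorem 5.4 and Corollary 5.5

Put $\mathcal H=\mathcal S-\mathcal S_t$, $h_t=\|\mathcal H\|$ and $\nu=\|\mathcal N\|$. Then $\mathcal Y=\mathcal L+\mathcal H+\mathcal N$. Applying Proposition 4.1 to each slice gives
$$\|\mathcal L_t-\mathcal L\|\le9(h_t+\nu).\tag{3}$$
If $d=0$, then $h_t=0$ and we are done. Assume $d\ge1$.

Call an index set *admissible* if its $k$-th frontal slice is $b_k$-sparse for every $k$. Write the residual as
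$$\mathcal R=\mathcal Y-\mathcal L_t=\mathcal H+\mathcal V,\qquad\mathcal V=\mathcal L-\mathcal L_t+\mathcal N.$$

**(i) The low-rank error is small on admissible sets.** We have $b_k\rho_k\le\lambda$ and $15\sqrt\lambda=\eta/8$. By Proposition 4.1, every admissible $\Gamma$ satisfies
$$\|\hat{\mathcal V}_\Gamma\|\le\frac\eta8(h_t+\nu)+\nu\le v:=\frac{\eta h_t+9\nu}{8}.$$

**(ii) The selected set captures part of the sparse error.** The tensor $\mathcal H$ is $(b+d)$-sparse. Since $2050\cdot120^2<2^{25}$,
$$b+d\le2050\,d/\eta^4\le\lambda d_\eta.$$
Proposition 4.2 thus gives an admissible $\Gamma$ with $\|\hat{\mathcal H}_\Gamma\|\ge\eta h_t$.

Let $G$ be the admissible set with slices $G_{b_k}(\hat R_k)$, so that $\hat{\mathcal C}_t=\hat{\mathcal R}_G$. Apply Lemma A.1(i) to each slice with $b_k\ge1$. On the other slices, both $\Gamma$ and $G$ are empty. This gives
$$\|\hat{\mathcal H}_G\|\ge\|\hat{\mathcal R}_G\|-v\ge\frac{\|\hat{\mathcal R}_\Gamma\|}{\sqrt2}-v\ge\frac{\eta h_t}{\sqrt2}-\Big(1+\frac1{\sqrt2}\Big)v.$$
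Rearranging and using $(x+y)^2\le2x^2+2y^2$, we get
$$\|\hat{\mathcal H}_G\|^2\ge\eta^2h_t^2/4-3v^2.$$

**(iii) Contraction.** The transform of $\mathcal S_t+\mathcal C_t-\mathcal S$ is $\hat{\mathcal V}_G-\hat{\mathcal H}_{G^c}$. The two terms have disjoint supports, so
$$\|\mathcal S_t+\mathcal C_t-\mathcal S\|^2\le\Big(1-\frac{\eta^2}{4}\Big)h_t^2+4v^2\le\Big(1-\frac{\eta^2}{8}\Big)h_t^2+\frac{81}{8}\nu^2.$$
Since $\sqrt{2d/b}\le\eta^2/32$, Lemma A.1(ii) gives
$$h_{t+1}^2\le\Big(1+\frac{\eta^2}{32}\Big)^2\Big[\Big(1-\frac{\eta^2}{8}\Big)h_t^2+\frac{81}{8}\nu^2\Big]\le\Big(1-\frac{\eta^2}{16}\Big)h_t^2+12\nu^2.$$
The same lemma gives $h_0\le\frac{33}{32}(\|\mathcal L\|+\nu)$. Solving the recursion,
$$h_t\le e^{-\eta^2t/32}h_0+\frac{\sqrt{192}}{\eta}\nu\le\frac{33}{32}e^{-\eta^2t/32}\|\mathcal L\|+\frac{15}{\eta}\nu.$$
Together with (3), this proves (2). ∎

For Corollary 5.5, put $\eta=1/(2A)$. Then $\sqrt{1-\eta^2}/\eta=\sqrt{4A^2-1}>A$, so Theorem 5.3 forces $d<2d_\eta$. Hence $d'\le2^{-25}\eta^6d_\eta$, and Theorem 5.4 applies. ∎

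### A.4. Tube Decoders

**Lemma A.2.** *If $\eta>0$ and $2s<w_\eta(K)$, there is a decoder for $(K,s)$ with gain $4/\eta$.*

*Proof.* Minimize $\|y-f'-e'\|$ over $\operatorname{supp}\Phi f'\subseteq K$ and $|\operatorname{supp}e'|\le s$. Then $\|(f'-f)+(e'-e)\|\le2\|\zeta\|$. Restricting the transform to $K^c$ and using $2s<w_\eta(K)$ gives $\eta\|e'-e\|\le2\|\zeta\|$. Hence $\|f'-f\|\le(2+2/\eta)\|\zeta\|$. ∎

Now let $\Phi$ be the DFT or DCT, with $q\ge2$. Define nodes $z_u=z(\theta_u)$ as follows.

- For the DFT, $z(\theta)=e^{\mathrm i\theta}$ on $[0,2\pi]$, and $\theta_u=2\pi u/q$.
- For the DCT, $z(\theta)=\cos\theta$ on $[0,\pi]$, and $\theta_u=\pi(2u+1)/(2q)$.

The nodes lie in the closed unit disc and are at least $q^{-2}$ apart. Up to known factors of modulus one, the tubes with spectrum in $[m]$ are exactly the vectors $(F(z_u))_u$, where $F$ is a polynomial of degree less than $m$. Counting roots gives
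$$w_0([m])=q-m+1.\tag{4}$$

The next decoder is a least-squares form of the Welch–Berlekamp algorithm (Welch & Berlekamp, 1986). An earlier noisy variant is due to Arora & Khot (2003).

**Lemma A.3.** *If $24s\le q-m$, there is a polynomial-time decoder for $([m],s)$ with gain $q^{O(1+sm/q)}$.*

*Proof.* Remove the factors of modulus one, and let $F$ be the polynomial to be recovered. Put
$$p=\max\{1,\lfloor q/(2m)\rfloor\},\qquad a=\lfloor3s/p\rfloor\le12sm/q.$$
Split the time indices into residue classes modulo $p$. Fewer than $p/3$ classes contain more than $a$ outliers.

Every class $Z$ satisfies $m+2a\le|Z|$. For $p=1$, this follows from $6s\le q-m$. For $p\ge2$, we have $|Z|\ge2m$ and $2a\le q/(4p)\le|Z|/2$.

**(i) Products of distances.** For any time index $x$, let $\Pi_x=\prod_{u\in Z\setminus\{x\}}|z_x-z_u|$. We claim that
$$\log\Pi_x=|Z|\log\gamma+O(\log q),\tag{5}$$
where $\gamma=1$ for the DFT and $\gamma=1/2$ for the DCT.

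The mean of $\log|z_x-z(\theta)|$ over $\theta$ is $\log\gamma$. Put $\psi(\theta)=\log\max\{|z_x-z(\theta)|,q^{-2}\}$. The set where $|z_x-z(\theta)|\le\delta$ has measure $O(\sqrt\delta)$, so the mean of $\psi$ is $\log\gamma+O(1/q)$. The function $\psi$ has at most three monotone pieces, so its total variation is $O(\log q)$.

An interval of relative length $\beta$ contains $\beta|Z|+O(1)$ of the angles $\theta_u$ with $u\in Z$. Koksma's inequality bounds $|\sum_{u\in Z}\psi(\theta_u)-|Z|\operatorname{mean}\psi|$ by the total variation times the largest such counting error (Kuipers & Niederreiter, 1974, Chapter 2). The term $u=x$, if present, is $O(\log q)$. This proves (5).

**(ii) Interpolation with erasures.** Let $E\subseteq Z$ with $|E|\le a$, and let $\deg P<|Z|-a$. We claim that
$$\max_{0\le x<q}|P(z_x)|\le q^{O(1+a)}\max_{u\in Z\setminus E}|P(z_u)|.\tag{6}$$
Interpolate $P$ on $Z\setminus E$. At a node $z_x$ with $x\notin Z\setminus E$, the Lagrange basis polynomial of $u$ has modulus at most $2^aq^{2(a+1)}\Pi_x/\Pi_u$. By (5), this is $q^{O(1+a)}$. Summing at most $q$ terms proves (6).

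**(iii) Decoding one class.** Minimize
$$\sum_{u\in Z}|\Lambda(z_u)y_u-Q(z_u)|^2$$
over $\deg Q<m+a$ and $\deg\Lambda\le a$, where the coefficient vector of $\Lambda$ has norm one. After eliminating $Q$, this is one SVD. Erase the $a$ nodes of $Z$ at which $|\Lambda|$ is smallest. On the remaining nodes, fit a polynomial $F_Z$ of degree less than $m$ to $y$ by least squares.

Suppose the set $E$ of outliers in $Z$ has at most $a$ elements. Every feasible $\Lambda$ has modulus at most $\sqrt{a+1}$ on the nodes. Choosing $\Lambda$ to vanish on $E$ and $Q=\Lambda F$ shows that the minimum is at most $(a+1)\|\zeta\|^2$.

The minimizer therefore satisfies $|\Lambda F-Q|\le2\sqrt{a+1}\,\|\zeta\|$ on $Z\setminus E$. The degree of $\Lambda F-Q$ is less than $m+a\le|Z|-a$, so (6) bounds it at all nodes. Combining this with the bound on the minimum gives
$$|\Lambda(z_u)|\,|y_u-F(z_u)|\le q^{O(1+a)}\|\zeta\|\qquad(u\in Z).$$

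If $u$ is not erased, then $|\Lambda|\le|\Lambda(z_u)|$ at $a+1$ nodes. Interpolating $\Lambda$ on these nodes and bounding its coefficients gives $1\le(a+1)(2q^2)^a|\Lambda(z_u)|$. Hence $|y_u-F(z_u)|\le q^{O(1+a)}\|\zeta\|$ on the remaining nodes.

By the least-squares property, a bound of the same form holds there for $F_Z-F$. By (6), it holds at all nodes.

**(iv) Combining the classes.** At each node, take the medians of the real and imaginary parts of the $p$ values $F_Z(z_x)$. More than half of the classes satisfy the bound in (iii). The resulting vector thus has error at most $q^{O(1+a)}\|\zeta\|$. ∎

### A.5. Proof of Theorem 5.6

Every $k$ with $\rho_k>0$ lies in some $B_\ell$, since $\rho_k\ge1/n$. If $B_\ell\ne\emptyset$, then $K^{(\ell)}=K_k$ for some $k\in B_\ell$. Therefore
$$w_\eta(K^{(\ell)})>2^{-\ell-1}d_\eta.\tag{7}$$

**Error propagation.** Suppose stage $\ell$ uses a decoder with gain $A_\ell$. Before this stage, let $x$ be $\|\mathcal N\|$ plus the Frobenius error of the slices already estimated. Each tube of $\mathcal D-\tilde{\mathcal L}$ has the form $f+e+\zeta$. Here $f$ is the part of the true tube with spectrum in $K^{(\ell)}$, and $e$ is the tube of $\mathcal S$. The vectors $\zeta$ have total norm at most $x$.

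Call a tube *bad* if it has more than $s_\ell$ outliers. Each line has at most $d/(s_\ell+1)\le2^{\ell-31}$ bad tubes. On the other tubes, the total decoding error is at most $A_\ell x$. Hence, for $k\in B_\ell$,
$$\hat Y_k=\hat L_k+S_k'+N_k',\qquad\sum_{k\in B_\ell}\|N_k'\|^2\le A_\ell^2x^2,$$
where $S'_k$ is $\lfloor2^{\ell-31}\rfloor$-sparse.

For a single matrix, $d_{1/2}=1/\rho_k\ge2^\ell$, so Theorem 5.4 applies. The stage replaces $x$ by at most $(1+300A_\ell)x+10e^{-T/128}\|\mathcal L\|$. With $A=\prod_\ell(1+300A_\ell)$, we obtain
$$\|\tilde{\mathcal L}-\mathcal L\|\le A\big(\|\mathcal N\|+10(J+1)e^{-T/128}\|\mathcal L\|\big).\tag{8}$$

**Part (a).** If $d\le2^{-33}d_\eta$, then (7) gives $2s_\ell<w_\eta(K^{(\ell)})$. Lemma A.2 supplies $A_\ell=4/\eta$, so $A\le(1201/\eta)^{J+1}$. The outputs are bounded as $T\to\infty$. Any limit point of them has amplification $A$ by (8).

For the last claim, the map $f\mapsto(\Phi f)_{K^c}$ is injective on vectors with any fixed support of size less than $w_0(K)$. It is therefore bounded below there. There are finitely many supports and sets $K$, so $d_\eta=d_0$ for all small enough $\eta>0$.

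**Part (b).** Here $K^{(\ell)}=[m_\ell]$ for some $m_\ell$. By (4) and (7), the hypothesis $d\le2^{-37}d_0$ implies $24s_\ell\le q-m_\ell$. So Lemma A.3 applies. Moreover,
$$\sum_\ell s_\ell m_\ell\le2^{31}d\sum_k\ \sum_{\ell:\,2^{-\ell}<2\rho_k}2^{-\ell}\le2^{33}d\sum_k\rho_k.$$
This gives the stated bound on $\log A$. Take $T=\lceil128\log(10(J+1)A/\epsilon)\rceil$ in (8). This is polynomial in $n$, $q$ and $\log(1/\epsilon)$. ∎

### A.6. Proofs for Section 6

**Lemma A.4.** *If $|\Phi_{ku}|^2\le2/q$ for all $k,u$, then $w_{1/2}(K)\ge3q/(8|K|)$. For the DFT and DCT, and every integer $p\ge4$,*
$$w_{\eta_p}([m])\le3pq/m,\qquad\text{where }\eta_p=\sqrt{12p}\,2^{-p}\le1/2.$$

*Proof.* A unit vector $f$ with $s$ nonzeros has $\|(\Phi f)_K\|^2\le2s|K|/q$. If the left side is at least $3/4$, then $s\ge3q/(8|K|)$.

For the second claim we use a kernel power, as in the conditioning lower bound of Moitra (2015). Put $a=\lceil2q/m\rceil\le3q/m$. Take the $p$-fold convolution of the uniform distribution on $\{0,\dots,a-1\}$. Its Fourier transform has modulus at most $(\pi/(a|\omega|))^p$ for $0<|\omega|\le\pi$.

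Fold this distribution onto $\{0,\dots,q-1\}$ to obtain $f$. For the DFT, identify $u$ with $u+q$. For the DCT, identify $u$ with $u+2q$ and with $-1-u$. The formulas for the rows of $\Phi$ respect these identifications.

The vector $f$ has at most $ap$ nonzeros and sums to one, so $\|f\|^2\ge m/(3pq)$. Row $k$ has angular frequency of modulus between $\pi(k-1)/q$ and $\pi$. Therefore
$$\sum_{k>m}|(\Phi f)_k|^2\le\frac2q\sum_{l\ge m}\Big(\frac{m}{2l}\Big)^{2p}\le\frac{4m}{q}4^{-p}\le12p\,4^{-p}\|f\|^2.\qquad∎$$

**Proof of Corollary 6.1.** When $(\rho_k)$ is descending, monotonicity of the width turns (1) into
$$d_\eta=\min_{k:\rho_k>0}w_\eta([k])/\rho_k.\tag{9}$$
By (4) and Lemma A.4,
$$d_0=\alpha_0nq,\qquad d_{1/2}\ge\frac{3nq}{8\mu\bar s},\qquad d_{1/2}\le d_{\eta_p}\le\frac{3pnq}{\mu\bar s}.$$
Items 1, 3 and 4 follow from Theorems 5.4, 5.6(b) and 5.3, respectively.

For item 2, take $p=\lfloor\alpha\mu\bar s/6\rfloor\ge4$. Then $d\ge2d_{\eta_p}$, and Theorem 5.3 gives
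$$A^*(d)\ge\frac{2^p}{4\sqrt p}\ge2^{p/4}\ge2^{\alpha\mu\bar s/30}.\qquad∎$$

**Proof of Corollary 6.2.** The upper bounds follow from $w_{1/2}\le w_0\le q$. For the lower bound, it suffices to show $w_{1/2}(K)\ge cq$ for $K=\{k:r_k>0\}$.

In the Sidon case, expanding the fourth power shows that every unit vector $g$ with spectrum in $K$ has $\sum_u|g_u|^4\le2/q$. Let $f$ be a unit vector with $s$ nonzeros and $\|(\Phi f)_K\|^2\ge3/4$. Let $g$ be $\Phi^H(\Phi f)_K$, normalized. By Cauchy–Schwarz,
$$3/4\le|\langle f,g\rangle|^2\le\|g_{\operatorname{supp}f}\|^2\le\sqrt{2s/q}.$$
Hence $s\ge9q/32$.

In the Haar case, we use the restricted isometry property of random orthogonal projections. Let $P$ consist of a fixed set of at least $q/2$ rows of a Haar orthogonal matrix. With probability at least $1-2e^{-cq}$, every nonzero real $f$ with at most $cq$ nonzeros satisfies $\|Pf\|>\|f\|/2$. This follows from Theorem 5.2 of Baraniuk et al. (2008), applied to the rescaled $P$ with the concentration bound of Dasgupta & Gupta (2003). Splitting into real and imaginary parts extends it to complex $f$. Applying it to the rows in $K^c$ gives $w_{1/2}(K)>cq$. ∎

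**Proof of Corollary 6.3.** Put $\rho_k=\min\{1,2^{-33}q/(dk)\}$, replace values below $1/n$ by zero, and set $r_k=\lfloor n\rho_k\rfloor$. Since $\operatorname{rank}M\le n\operatorname{lev}(M)$, every tensor in the statement satisfies Assumption 5.1 with these values.

If some $\rho_k$ is positive, then (9) and Lemma A.4 give $d_{1/2}\ge\frac38\,2^{33}d\ge2^{31}d$. So Theorem 5.4 applies.

If all $\rho_k$ vanish, then $\mathcal L=\mathcal L_t=0$ and every index set is admissible. The proof in Section A.3 then applies with $\Gamma$ equal to the full index set. ∎
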